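# Clustering overlapping tuples without complexity assumptions: the optimal sample size exponent for weak signals

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62H30, 68Q32, 62C20

**Keywords:** Cluster analysis; U-statistic; Excess risk; Minimax lower bound; Weak signal; Trimmed estimator

**Abstract.** We study the clustering of $k$-tuples of observations under a known, bounded criterion of U-statistic type. The distribution is arbitrary, and every measurable partition into $K$ cells is a candidate. Suppose that two tuples compared by the criterion share at most $j<k$ observations. Let $\gamma$ be the strength of the criterion, an $L^2$ norm that bounds the risk of every partition. For each $\eta\in(0,1)$, we construct a randomized method whose expected excess risk is at most $\eta\gamma+C_\eta n^{-1/2^{j+1}}$. A minimax lower bound, proved for the centred within-cluster scatter with two cells, shows that the exponent is optimal for all $j$ and $k$. For that criterion, at any sufficiently small fixed $\eta$, the worst-case sample size needed to reach excess risk $\eta\gamma$ is therefore $\gamma^{-2^{j+1}}$, up to logarithmic factors. The exponent depends on the overlap of the tuples and not on their size. These results concern accuracy relative to $\gamma$; the purely additive minimax rate is not determined here.

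## 1. Introduction

Clémençon [10] analysed pairwise clustering by viewing the within-cluster scatter as a U-statistic. His bounds are of order $n^{-1/2}$, plus a bias term, and require a class of partitions of controlled complexity. Criteria of higher degree were later treated under similar assumptions [11]. In an unsupervised problem, however, the loss is known and only the distribution of the observations is missing. One may therefore try to compete with *all* partitions, and ask how many observations this takes.

The question is most delicate when the objects to be clustered are made of several observations. Link clustering partitions pairs by comparing those with a common endpoint [3]. Clique-based methods group $k$-tuples that have $k-1$ common elements [23]. A rule $\Phi(x,x')$ declaring whether two points belong together, when judged on triples, is another labelling of overlapping pairs. A sample of size $n$ then carries about $n^k$ free labels, and the usual uniform deviation bounds fail.

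For labels attached to single points, sampling has been studied since the work of Goldreich, Goldwasser and Ron [14]; see [4,21,24]. It was recently proved that $O(\varepsilon^{-2})$ points determine the optimal value to within $\varepsilon$, for maximum cuts [6,8,15] and for general dense constraint problems [6]. Optimization over labellings of pairs and larger tuples arises in nondeterministic property testing. Lovász and Vesztergombi [19] proved a qualitative sampling theorem for graphs. Explicit bounds, which are iterated exponentials, were given in [13] and, for hypergraphs, in [17]. Carenini and Seth [9] have since obtained a polynomial bound for the related problem of estimating the distance to a testable graph property. To our knowledge, no matching upper and lower exponents were available for tuples of every size.

We obtain such exponents for accuracy relative to the strength $\gamma$ of the signal. If compared tuples share $j$ observations, then reaching an excess risk equal to a small fixed fraction of $\gamma$ takes, in the worst case and up to logarithms,

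$$\gamma^{-2},\ \gamma^{-4},\ \gamma^{-8},\ \gamma^{-16},\dots\quad\text{observations for}\quad j=0,1,2,3,\dots$$

The upper bound holds for every bounded criterion and every distribution. The lower bound already holds for the criterion of [10], centred and applied to tuples, with two cells.

The upper bound builds on the block-by-block re-optimization of [14]. The new step is recursive. A set of observations relearns the labels of all the tuples containing it, by calling the method itself on a problem of smaller overlap. This yields a short list of candidates, which are compared by a trimmed U-statistic. The lower bound iterates a row-and-column consistency test borrowed from interactive proofs [1,2], and combines it with short proofs of proximity [7,12].

Section 2 introduces the criteria and their strength. Sections 3 and 4 state the lower and upper bounds, and Section 5 combines them. The main proofs are in the Appendix.

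## 2. Theoretical background

### 2.1. Setup and notation

Let $X_1,X_2,\dots$ be i.i.d. with unknown distribution $\mu$ on a standard Borel space $\mathcal X$. We write $[r]=\{1,\dots,r\}$, $x_e=(x_i)_{i\in e}$ and $f+v=f\cup\{v\}$.

To allow randomization, each point carries a sequence of independent uniform variables on $[0,1]$, called its *marks*. The point $X_i$ together with its marks is denoted by $Z_i$. A *rule* of arity $k$ is a measurable symmetric function $\Phi$ of $k$ marked points, with values in $[K]$, that reads finitely many marks. Every measurable partition of the unordered $k$-tuples into at most $K$ cells is a rule. A *method* maps $Z_1,\dots,Z_n$ to a rule $\widehat\Phi$. It knows the criterion, but not $\mu$.

### 2.2. Clustering of overlapping tuples

Fix $0\le j<k$. Let $h(y;u,u')\in[-1,1]$ be measurable and symmetric in $u,u'$, where $y\in\mathcal X^j$ and $u,u'\in\mathcal X^{k-j}$. We think of $h$ as the dissimilarity between the tuples $(y,u)$ and $(y,u')$, minus a reference level, as in correlation clustering [5]. With $e=[k]$ and $e'=[j]\cup\{k+1,\dots,2k-j\}$, the *centred within-cluster scatter* is

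$$W(\Phi)=\mathbb E\big[h(X_1,\dots,X_{2k-j})\,\mathbb I\{\Phi(Z_e)=\Phi(Z_{e'})\}\big].\tag{1}$$

For $k=1$ and $j=0$, this is the clustering risk of [10] with a signed dissimilarity. Let $\|h\|_\mu$ be the essential supremum over $y$ of the operator norm of $h(y;\cdot,\cdot)$ on $L^2(\mu^{\otimes(k-j)})$.

**Remark 1** (*Weak signals*). The norm $\|h\|_\mu$ can be small while $|h|=1$. Suppose that each tuple has a descriptor in $\mathbb R^d$ that is uniform on the unit sphere given $y$. Let $-h$ be the sign of the inner product of the two descriptors. The resulting operator annihilates constants and has Hilbert–Schmidt norm one, and its nonzero eigenvalues have multiplicity at least $d$. Hence $\|h\|_\mu\le d^{-1/2}$.

### 2.3. General criteria and their strength

**Definition 1.** Let $0\le j<k\le r$. A *criterion of format* $(j,k,r,K,M)$ is a functional

$$W(\Phi)=\sum_{\tau=1}^M\mathbb E\Big[h_\tau(X_1,\dots,X_r)\prod_{e\in\mathcal E_\tau}\mathbb I\{\Phi(Z_e)=a_{\tau,e}\}\Big].\tag{2}$$

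The *coefficients* $h_\tau$ are measurable with $|h_\tau|\le1$, and $a_{\tau,e}\in[K]$. Each $\mathcal E_\tau$ is a nonempty family of $k$-subsets of $[r]$, any two of which share at most $j$ elements. We call $j$ the *overlap*, and write $W^*$ for the infimum of $W$ over all rules.

Up to scaling, every bounded loss of $r$ points and the labels of their $k$-subsets has this form, with $j=k-1$.

**Definition 2.** The *strength* of (2) under $\mu$ is $\gamma=\sum_\tau\gamma_\tau$, where

$$\gamma_\tau=\max_{e_0\in\mathcal E_\tau}\ \sup_{|w_e|\le1}\Big\|\mathbb E\Big[h_\tau\prod_{e\in\mathcal E_\tau}w_e(X_e)\,\Big|\,X_{e_0}\Big]\Big\|_2 .$$

Thus $\gamma_\tau$ is the largest root mean square effect that the other labels can have on the cost of one label. For functions $|w_e|\le1$ of the marked points, freezing the marks gives

$$\Big|\mathbb E\Big[h_\tau\prod_{e\in\mathcal E_\tau}w_e(Z_e)\,\Big|\,\text{all marks}\Big]\Big|\le\gamma_\tau .\tag{3}$$

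In particular, $|W(\Phi)|\le\gamma$ for every rule, so $\gamma$ is a natural unit for the excess risk. Criterion (1) has overlap $j$ and strength at most $K\|h\|_\mu$.

## 3. A minimax lower bound

**Theorem 1.** *Let $0\le j<k$. There are constants $c,A>0$, depending only on $j$ and $k$, with the following property. For all $n\ge3$ and*

$$0<\gamma\le c\,n^{-1/2^{j+1}}(\log n)^{-A},$$

*there are a finite space $\mathcal X$, a kernel $h$ and a finite set $\mathcal L$ of distributions, with $\|h\|_\mu\le\gamma$ for all $\mu\in\mathcal L$, such that every method for criterion (1) with $K=2$ satisfies*

$$\max_{\mu\in\mathcal L}\ \mathbb E_\mu\big[W(\widehat\Phi)-W^*\big]\ge c\,\gamma .$$

The proof encodes systems of $N$ equations as clustering problems. Labels on single points can enforce such a system with a signal of order $N^{-1/2}$. With one more shared observation, the unknowns can be arranged in a square table. The task then reduces to systems on single rows and columns, each of size about $\sqrt N$.

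**Remark 2** (*Nonnegative dissimilarities*). The same lower bound on the excess risk, with $c\gamma/2$ in place of $c\gamma$, holds for the uncentred scatter with a dissimilarity $D\in[0,1]$. Append an independent uniform sign to each point, and let $\varsigma$ denote the product of the signs in a tuple. Set $D=(1+\varsigma(u)\varsigma(u')h)/2$. Using labels $\pm1$ and treating the signs as marks, the risk of $\Phi$ for $D$ equals a constant plus

$$\tfrac14\,\mathbb E\big[\mathbb E[\Phi(Z_e)\mid Z_{[j]}]^2\big]+\tfrac12W(\varsigma\Phi).$$

The first term is nonnegative. It vanishes when $\varsigma\Phi$ is an optimal rule for $h$ that ignores the signs.

## 4. An upper bound for the excess risk

**Theorem 2.** *For every format $(j,k,r,K,M)$ there are constants $C,A$ with the following property. For every criterion of this format, every $\eta\in(0,1)$ and every $n\ge1$, there is a method such that, for every distribution $\mu$,*

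$$\mathbb E\big[W(\widehat\Phi)\big]-W^*\le\eta\,\gamma+C\eta^{-A}\,n^{-1/2^{j+1}},\tag{4}$$

*where $\gamma$ is the strength of the criterion under $\mu$.*

The method does not need to know $\gamma$. It involves an exhaustive search, and we make no claim of computational efficiency. We now describe its two ingredients.

### 4.1. Links and sweeps

Fix a rule $\Phi$, a level $l\in[j]\cup\{k\}$, and $l$ marked points $z$. The *link criterion* $W_z$ measures the cost of labelling the tuples that contain $z$, while all other tuples keep their labels under $\Phi$.

It has one term for each $\tau$, each $l$-set $F$ contained in a member of $\mathcal E_\tau$, and each of the $l!$ ways of placing $z$ in the positions $F$. The variables of this term are indexed by $[r]\setminus F$. Its labelled sets are the $e\setminus F$ with $F\subset e\in\mathcal E_\tau$, with labels $a_{\tau,e}$. Its coefficient is

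$$\frac1{l!}\,h_\tau\prod_{e\in\mathcal E_\tau,\ F\not\subset e}\mathbb I\{\Phi(Z_e)=a_{\tau,e}\}.\tag{5}$$

The marks already in use are regarded as part of the feature space of $W_z$. For $l\le j$, this is a criterion of arity $k-l$ and overlap $j-l$, whose strength we denote by $\gamma(z)$. For $l=k$, a rule for $W_z$ is a single label. In both cases, the value of $W_z$ does not depend on the order of $z$.

A *sweep* at level $l$ starts from a rule $\Phi_0$. It uses an integer $L$ and a subroutine, which is a method for link criteria. Take an unused mark $U_i$ of each point, and give each $l$-set $F$ the *class*

$$1+\Big\lfloor L\Big(\sum_{i\in F}U_i\bmod1\Big)\Big\rfloor .$$

The classes of distinct $l$-sets are uniform on $[L]$ and pairwise independent.

At step $t=1,\dots,L$, draw a fresh sample $T_t$. For every $z$ of class $t$, listed in increasing order of the marks $U_i$, run the subroutine on $T_t$ for the link criterion $W_z$ of $\Phi_{t-1}$. The subroutine takes its own marks among those not yet used. Call its output $\Psi_z$, and define $\Phi_t$ on a $k$-set $e$ as follows.

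- If $e$ has no $l$-subset of class $t$, keep its label.
- If it has exactly one, say $F$, give it the label $\Psi_{z_F}(z_{e\setminus F})$.
- If it has several, give it the label $1$.

**Lemma 1.** *Suppose that the subroutine is measurable in $z$ and has expected excess risk at most $\eta\gamma(z)+\varepsilon$ on every $W_z$ (at most $\varepsilon$ when $l=k$). Then, with $C$ depending only on the format,*

$$\mathbb E\,W(\Phi_L)\le W(\Phi_0)+C(\eta+1/L)\gamma+\varepsilon .$$

### 4.2. A trimmed U-statistic

We shall compare exponentially many candidates to an accuracy below $\gamma$. Hoeffding's inequality would cost an extra factor $\gamma^{-2}$ in the sample size. The following estimator avoids this loss. It is inspired by resilience [26] and trimmed means [20]; see [16] for another robust U-statistic.

Let $g$ be a function of $r$ marked points, and take $r$ independent samples $(Z_{i,t})_{t\le N}$, $i\in[r]$. For $I=(I_1,\dots,I_r)$ with $I_i\subset[N]$, put

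$$U(I)=N^{-r}\sum_{t_1\in I_1,\dots,t_r\in I_r}g(Z_{1,t_1},\dots,Z_{r,t_r}).$$

Call $I$ *$\alpha$-large* if $|I_i|\ge(1-\alpha)N$ for all $i$. Define

$$\widehat\theta=\max_I\min_{I'}U(I\cap I'),$$

where $I$ and $I'$ are $\alpha$-large and the intersection is taken coordinatewise.

**Lemma 2.** *Let $|g|\le1$, $\beta>0$ and $0<\alpha<1/2$. Suppose that, for all measurable $w_i$ with values in $[0,1]$,*

$$\Big|\mathbb E\Big[g\prod_{i=1}^rw_i(Z_i)\Big]\Big|\le\beta\min_i\|w_i\|_2 .\tag{6}$$

*Then, with probability at least $1-2e^{-\alpha^2N/r}$,*

$$|\widehat\theta-\mathbb Eg|\le C_r\big(\sqrt\alpha\,\beta+N^{-1/2}\big).$$

## 5. The sample size for a weak signal

Consider criterion (1) with $K=2$. Let $n^*(\gamma,\eta)$ be the least $n$ such that, for every $\mathcal X$ and $h$, some method has expected excess risk at most $\eta\gamma$ under every $\mu$ with $\|h\|_\mu\le\gamma$.

**Corollary 1.** *For all $0\le j<k$ there are $\eta_0,\gamma_0,A,C>0$ such that, for $0<\eta\le\eta_0$ and $0<\gamma\le\gamma_0$,*

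$$\frac{\gamma^{-2^{j+1}}}{\log^A(1/\gamma)}\le n^*(\gamma,\eta)\le C\eta^{-A}\gamma^{-2^{j+1}} .$$

**Proof.** The lower bound follows from Theorem 1 with $\eta_0=c/2$. For the upper bound, the strength is at most $2\gamma$. Apply Theorem 2 with $\eta/4$, and choose $n$ so that the last term of (4) is at most $\eta\gamma/2$. □

In the setting of Remark 1, $O_\eta(d^{2^j})$ observations therefore suffice for an excess risk of $\eta/\sqrt d$ against all partitions.

**Remark 3** (*Additive rates*). Since $\gamma\le M$, taking $\eta$ to be a small negative power of $n$ in (4) gives a distribution-free polynomial rate for every bounded criterion. We do not claim that this additive rate is optimal. In particular, we have not proved that the term $\eta\gamma$ can be removed from (4).

## 6. Conclusion

Tuples can be clustered against all measurable partitions, with no assumption on the distribution. At a small fixed accuracy relative to the signal, each additional shared observation squares the worst-case sample size, up to logarithmic factors. Two questions are left open here: whether the logarithm in Theorem 1 is needed, and whether $n^{-1/2^{j+1}}$ is also the additive minimax rate for every $j$.

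## Appendix. Technical proofs

### Proof of Theorem 1

A *system of size $N$* is a list of $N$ equations

$$\sum_{a=1}^6s_{qa}\,w_{v(q,a)}=0,\qquad q\in[N],$$

with signs $s_{qa}=\pm1$ and unknowns $w_v=\pm1$. Repetitions are allowed, so $w_v=w_{v'}$ can be written in this form. Let $d_v\ge1$ be the number of occurrences of $v$. We write $\mathrm{viol}(w)$ for the fraction of violated equations, and $\mathrm{dist}$ for relative Hamming distance.

**Step 1: reading one bit of a codeword.** We use two published results.

- Spielman [25]: there are systematic binary codes of constant rate and constant relative distance that have encoding circuits of linear size.
- Dinur [12, Section 9], building on [7]: there are absolute constants $\rho,A>0$ such that every Boolean circuit of size $s\ge2$ admits a list of $O(s\log^As)$ constraints with the following properties. Each constraint reads a bounded number of Boolean variables, which are inputs or auxiliary variables. Every accepted input extends to an assignment satisfying all constraints. An assignment whose input is at relative distance $\delta$ from the accepted inputs violates at least a fraction $\rho\delta$ of them.

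**Lemma 3.** *There are absolute constants $c_0,A>0$ with the following property. For each $m\ge2$ there are a map $\mathrm{Enc}:\{\pm1\}^m\to\{\pm1\}^d$ and systems $\Sigma_1,\dots,\Sigma_m$ of size $O(m\log^Am)$ that differ only in their signs. Their unknowns include a word $w\in\{\pm1\}^d$ and a bit $b$, and:*

*(i) for every $u$, the pair $(w,b)=(\mathrm{Enc}(u),u_i)$ extends to a solution of $\Sigma_i$;*

*(ii) any two assignments for $\Sigma_i$ with $b\ne b'$ satisfy $\mathrm{viol}+\mathrm{viol}'+\mathrm{dist}(w,w')\ge c_0$.*

*Proof.* Take Spielman's code and append a constant block of the same length. Then $d=O(m)$, and the $2^{m+1}$ words $\pm\mathrm{Enc}(u)$ are at mutual distance at least some absolute $\delta_0>0$. Let $\mathbf e_i$ be the sign vector whose only negative entry is in position $i$. A circuit of size $O(m)$ accepts exactly the words

$$\big(\mathrm{Enc}(u),\ \mathrm{Enc}(\mathbf e_i),\ (u_i,\dots,u_i)\big)\in\{\pm1\}^{3d},\qquad u\in\{\pm1\}^m,\ i\in[m].$$

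Apply Dinur's theorem. Every input is read by some constraint, since changing one bit of an accepted word gives a rejected word. Express each constraint by a bounded number of three-literal clauses, using new variables.

Replace each clause $l_1\vee l_2\vee l_3$ by the equation $l_1+l_2+l_3+y+y'-w_0=0$. Here $+1$ means true, $y$ and $y'$ are private to the clause, and $w_0$ is common to all clauses. When $w_0=1$, the equation is solvable in $y,y'$ exactly when the clause holds.

To obtain $\Sigma_i$, substitute $w_0\mathrm{Enc}(\mathbf e_i)$ for the second block and $b$ for each entry of the third. Property (i) is immediate.

The equations are homogeneous, so multiplying an assignment by $w_0$ preserves $\mathrm{viol}$. If $\mathrm{viol}$ is below a small constant, the normalized input is close to an accepted word, whose index must be $i$. Hence, for some $u$,

$$\mathrm{dist}(w,w_0\mathrm{Enc}(u))<\delta_0/3\quad\text{and}\quad b=w_0u_i .$$

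If two such assignments have $\mathrm{dist}(w,w')<\delta_0/3$, they have the same $(w_0,u)$, and so the same $b$. This proves (ii). □

**Step 2: networks.** A *$k$-network* consists of a finite set $V$ with positive masses $p_v$ and, for each $(k-1)$-subset $f$, a symmetric kernel $J_f$ on $V$. The entry $J_f(v,v')$ vanishes unless $v$ and $v'$ are distinct and lie outside $f$. The *energy* of spins $\Phi_e=\pm1$, indexed by the $k$-subsets of $V$, is

$$Q(\Phi)=\sum_f\Big(\prod_{x\in f}p_x\Big)\sum_{v,v'}p_vp_{v'}J_f(v,v')\,\Phi_{f+v}\Phi_{f+v'} .$$

Let $\|J\|_\infty$ be the largest absolute entry, and $\|J\|_{\rm op}$ the largest operator norm of a $J_f$ on $L^2(p)$. We use two operations.

*Reweighting.* Replace $p$ by masses $p'\ge\theta p$, where $0<\theta\le1$, and rescale the entries so that $Q$ is unchanged. Both norms grow by a factor of at most $\theta^{-k-1}$. In particular, we can add networks by first adding their masses and then adding their rescaled kernels.

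*Splitting.* Divide the mass of each vertex among one or more copies. Lift the kernels, setting to zero the entries that involve two copies of one vertex. The norms do not increase. The new energy is the expectation of the old one when each vertex independently picks a representative copy, with probability proportional to mass.

**Lemma 4.** *For every $k\ge1$ there is a constant $A$ such that every system of size $N$ has a $k$-network with the following properties.*

*(a) The total mass and $\|J\|_{\rm op}$ are at most $A$, and $\|J\|_\infty\le AN^{1/2^k}(\log_2 2N)^A$.*

*(b) The vertices are the unknowns, a set $O$ of size $k-1$, and auxiliary vertices. The vertices and their masses do not depend on the signs of the system.*

*(c) Put $w_v=\Phi_{O+v}$ for each unknown $v$. Every other spin occurring in $Q$ involves an auxiliary vertex.*

*(d) There is a number $Q^*$ such that $Q(\Phi)\le Q^*-\mathrm{viol}(w)$ for all $\Phi$. Every solution $w$ extends to spins with energy $Q^*$.*

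We call $Q^*-Q$ the *deficit*.

*Proof for $k=1$.* For each equation $q$ and each pair $a<a'$, list twice the linear form $(s_{qa}w_{v(q,a)}-s_{qa'}w_{v(q,a')})/2$. This gives forms $\ell_1,\dots,\ell_{30N}$ with values in $\{0,\pm1\}$. A satisfied equation contributes 18 nonzero forms, and a violated one at most 16.

Give the unknown $v$ mass $d_v/N$. Add a vertex of mass $2^{-30N}$ for each $\xi\in\{\pm1\}^{30N}$, and set

$$Q=\frac6{\sqrt N}\,2^{-30N}\sum_\xi\Phi_\xi\sum_t\xi_t\ell_t(w).$$

If $2i$ forms are nonzero, the maximum over the $\Phi_\xi$ is $6\kappa(2i)/\sqrt N$, where $\kappa(s)$ is the mean absolute value of a sum of $s$ independent uniform signs. For $i<9N$,

$$\kappa(2i+2)-\kappa(2i)=4^{-i}\binom{2i}{i}\ge\frac1{6\sqrt N}.$$

This gives (d) with $Q^*=6\kappa(18N)/\sqrt N$.

The absolute coefficients of $w_v$ in the forms sum to at most $5d_v$, so $\|J\|_\infty=O(\sqrt N)$. For real $w$,

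$$\mathbb E_\xi\Big(N^{-1/2}\sum_t\xi_t\ell_t(w)\Big)^2=\frac1N\sum_t\ell_t(w)^2\le5\sum_v\frac{d_v}N\,w_v^2 ,$$

so $\|J\|_{\rm op}=O(1)$. The total mass is 7, and (b) and (c) are clear.

*From $k$ to $k+1$.* Keep the set $O$, and write $[x,v]=[v,x]=\Phi_{O+x+v}$.

We first describe a *family of tests*. It consists of centres $x$ with weights $\pi_x$ of total at most one, and of a system for each centre. These systems differ only in their signs, and their unknowns are distinct from the centres. By (b), their $k$-networks $Q_x$ can be built on the same weighted vertices. We use new auxiliary vertices for each family. Then

$$\sum_x\pi_x\,Q_x\big((\Phi_{e+x})_e\big)$$

is the energy of a $(k+1)$-network with the same norm bounds and bounded total mass. Its deficit is at least $\sum_x\pi_x\mathrm{viol}_x([x,\cdot])$.

By (c), any spin it uses, other than the $[x,v]$, contains an auxiliary vertex of the family and exactly one of its centres. Such spins can therefore be chosen separately for each family and each centre.

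Now arrange the at most $6N$ unknowns of the given system in an $m\times m$ table, where $m=\lceil\sqrt{6N}\rceil$. Introduce vertices $o_0,\dots,o_6$ and a vertex for each equation $q$. Put $\pi_q=1/(7N)$ and $\pi_v=d_v/(7N)$; these weights sum to one. The new distinguished set is $O+o_0$, so that $w_v=[v,o_0]$.

The first family imposes, at each centre $q$, the single equation

$$\sum_{a=1}^6s_{qa}[q,o_a]=0.\tag{7}$$

It remains to force $[q,o_a]$ to agree with $w_{v(q,a)}$. Fix $a\in[6]$, and call the unknowns and the equations *readers*. The reader $v$ is assigned its own cell of the table, and the reader $q$ is assigned the cell of $v(q,a)$. Let $g(x)$ be the row of the cell assigned to $x$, and $i(x)$ its position in that row. Introduce a new set $\mathcal C_a$ of $d$ vertices, with $d$ as in Lemma 3, and a new vertex $g^*$ for each nonempty row $g$. We add three families.

The first two have the unknowns and the equations, respectively, as centres. At a reader $x$, they impose $\Sigma_{i(x)}$. Its word is $([x,z])_{z\in\mathcal C_a}$. Its bit is $[x,o_0]$ if $x$ is an unknown, and $[x,o_a]$ if $x$ is an equation. Its other unknowns are new vertices, common to the family.

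The third family has centres $z\in\mathcal C_a$, each of weight $1/d$. Let $P_g$ be the total weight of the readers of row $g$. Consider the system in which the equation $w_g=w_{g^*}$ is repeated $\lceil mP_g\rceil$ times, for each nonempty row $g$. Its size is at most $2m$. Take its $k$-network, split each vertex $g$ into the readers of row $g$ in proportions $\pi_x/P_g$, and place the result at every centre $z$. Splitting preserves (c). This family has deficit at least

$$\frac12\sum_x\pi_x\Delta_x,\qquad \Delta_x=\frac1d\,\#\{z\in\mathcal C_a:[x,z]\ne[g(x)^*,z]\}.$$

Let $\delta_x$ be $\Delta_x$ plus the fraction of $\Sigma_{i(x)}$ violated at $x$. If $[q,o_a]\ne w_{v(q,a)}$, Lemma 3(ii) and the triangle inequality give $\delta_q+\delta_{v(q,a)}\ge c_0$. Hence

$$\frac1N\,\#\{q:[q,o_a]\ne w_{v(q,a)}\}\le\frac7{c_0}\sum_x\pi_x\delta_x .\tag{8}$$

Add the 19 families obtained from (7) and from the six values of $a$. An equation violated by $w$ either violates (7) or is counted in (8) for some $a$. The total deficit is thus at least a constant times $\mathrm{viol}(w)$. Rescaling the energy gives the inequality in (d).

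Conversely, let $w$ be a solution, and fill the empty cells of the table with $+1$. Set $[q,o_a]=w_{v(q,a)}$. For each $a$, give $g^*$ and all readers of row $g$ the codeword of that row. By Lemma 3(i), all the imposed systems can be satisfied. The remaining spins can then be chosen so that every deficit is zero.

Property (b) holds because the given signs enter only through (7). Property (c) holds with all vertices other than the unknowns and $O+o_0$ declared auxiliary. All imposed systems have size $\sqrt N$ times at most a polylogarithmic factor, which gives (a) with exponent $1/2^{k+1}$. □

**Step 3: the statistical problem.** Put $N=2n$. Apply Lemma 4, with arity $j+1$, to the $N$ equations $w_i=w_{i'}$ on $2N$ distinct unknowns. Add a vertex $\star$ of mass one, write $w_\star=\Phi_{O+\star}$, and increase the mass of each $i$ by $1/N$. For $\sigma\in\{\pm1\}^N$, set

$$Q_\sigma=Q+\frac1N\sum_i\sigma_iw_iw_\star .$$

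The added term has a bounded kernel. The maximum of $Q_\sigma$ is $Q^*+1$, attained with $w_\star=1$ and $w_i=w_{i'}=\sigma_i$. By (d),

$$Q^*+1-Q_\sigma\ge\frac1N\,\#\{i:w_{i'}w_\star\ne\sigma_i\}.\tag{9}$$

Add a set $P$ of $k-j-1$ further vertices of mass one, and reweight so that the total mass is one. Rename each vertex $i$ as $(i,\sigma_i)$. This defines a distribution $\mu_\sigma$ on a finite space $\mathcal X$ containing both $(i,+1)$ and $(i,-1)$. An entry of $J$ depends on $\sigma$ only through the renamed vertices it involves. Hence $J$ can be regarded as a single family of kernels on $\mathcal X$, the same for all $\sigma$.

Set $h(y;u,u')=-tJ_f(v,v')$ when $y$ enumerates $f$, $u$ enumerates $P+v$, and $u'$ enumerates $P+v'$. Set $h=0$ otherwise. Take $t$ to be a small constant multiple of $\gamma$. By (a), $\|h\|_{\mu_\sigma}\le\gamma$, and the assumed bound on $\gamma$ gives $|h|\le1$.

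A rule with labels $\pm1$ defines random spins as follows. Draw independent marks for the vertices outside $P$. For each $(j+1)$-set $e$ of these vertices, draw new marks for $P$, and let $\Phi_e$ be the label of $e\cup P$. Since the indicator that two signs agree is half of one plus their product,

$$W(\Phi)=\text{constant}-c't\,\mathbb EQ_\sigma ,$$

where $c'$ is bounded below in terms of $j$ and $k$. Every configuration of spins arises from a rule. The excess risk is therefore $c't$ times the expectation of the left side of (9).

Let $\sigma$ be uniform. At least $n$ of the $2n$ indices $i$ are absent from the sample. Given the sample, their signs are still uniform and independent of the spins $w_{i'},w_\star$ produced by $\widehat\Phi$. The right side of (9) thus has mean at least $1/4$. The average excess risk is at least $c't/4$, which proves the theorem. □

### Proof of Lemma 1

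We first bound the strength of a link. If $l\le j$ and the event $G$ depends only on the marks of $Z_{[l]}$, then

$$\mathbb E\big[\gamma(Z_{[l]})\,\mathbb I_G\big]\le C\gamma\,\mathbb P(G).\tag{10}$$

To see this, fix a term (5) and a set $e_0\in\mathcal E_\tau$ containing $F$. The supremum in Definition 2 can be restricted to a countable $L^1$-dense family. Nearly maximizing weights can therefore be chosen measurably in $z$.

With this choice, the weight attached to $e\setminus F$ is a function of $Z_e$. Each indicator in (5) is also a function of its own $Z_e$. Now condition on all marks and apply Jensen's inequality and Definition 2. Given the marks of $Z_F$, the supremum has mean square at most $\gamma_\tau^2$. Summing over the terms and the sets $e_0$ gives (10).

Fix a step $t$, and condition on $T_1,\dots,T_t$. Let $\mathcal F$ be the family of $l$-subsets of $[r]$ whose points have class $t$. Let $\Delta_{\tau,F}$ be the change in the $\tau$-th integrand of (2), starting from $\Phi_{t-1}$, when only the sets containing $F$ are relabelled by $\Psi_{Z_F}$.

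If $|\mathcal F|\le1$, the change in this integrand from $\Phi_{t-1}$ to $\Phi_t$ is exactly $\sum_{F\in\mathcal F}\Delta_{\tau,F}$. The event $|\mathcal F|\ge2$ depends only on the marks, and has probability at most $r^{2l}/L^2$. Given the marks, the discrepancy on this event is a signed sum of a bounded number of products of the form (3). Its contribution is therefore at most $C\gamma_\tau/L^2$.

Sum over $\tau$ and $F$, and write $Z=Z_{[l]}$. By the definition of the link criterion,

$$W(\Phi_t)-W(\Phi_{t-1})\le\mathbb E\Big[\mathbb I\{Z\text{ has class }t\}\big(W_Z(\Psi_Z)-W_Z(\Phi_{t-1}(Z,\cdot))\big)\Big]+\frac{C\gamma}{L^2}.$$

The sample $T_t$ is independent of $\Phi_{t-1}$, and $\Phi_{t-1}(z,\cdot)$ is an admissible rule for $W_z$. Averaging over $T_t$ and using (10) bounds the right side by $(C\eta\gamma+\varepsilon)/L+C\gamma/L^2$. Summing over $t$ completes the proof. □

### Proof of Lemma 2

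Put $\lambda=\beta/\sqrt\alpha$. For $i\in[r]$, a choice of sign, and probability measures $\nu_1,\dots,\nu_r$, define

$$\Lambda_i^\pm(\nu_1,\dots,\nu_r)=\sup_{0\le w_1,\dots,w_r\le1}\Big\{\pm\int g\prod_aw_a\,d\nu_1\cdots d\nu_r-\lambda\int w_i\,d\nu_i\Big\}\ge0 .$$

When every $\nu_a$ is the law $\nu$ of a marked point, (6) gives

$$\Lambda_i^\pm\le\sup_{s\ge0}\,(\beta\sqrt s-\lambda s)=\beta^2/(4\lambda).$$

Replace the measures by the empirical measures $\widehat\nu_a$, one at a time. Fix $a$ and the weights $w$ in the other coordinates. Let $G_w(z)$ be the integral of $\pm g\prod_{a'\ne a}w_{a'}$ over those coordinates. Optimizing $w_a$ gives $\int\phi(G_w)\,d\nu_a$ plus a term that does not involve $\nu_a$, where $\phi(s)=(s-\lambda\mathbb I\{a=i\})_+$.

The function $\phi$ is 1-Lipschitz and vanishes at zero. By symmetrization and the contraction principle [18], replacing $\nu$ by $\widehat\nu_a$ increases the expectation of $\Lambda_i^\pm$ by at most

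$$2\,\mathbb E\sup_w\frac1N\sum_t\epsilon_tG_w(Z_{a,t})\le2\int\mathbb E\Big|\frac1N\sum_t\epsilon_t\,g(\dots,Z_{a,t},\dots)\Big|\prod_{a'\ne a}d\nu_{a'}\le\frac2{\sqrt N}.$$

Here the $\epsilon_t$ are independent uniform signs. Hence $\mathbb E\Lambda_i^\pm(\widehat\nu_1,\dots,\widehat\nu_r)\le\beta^2/(4\lambda)+2r/\sqrt N$.

Let $U_0$ be the untrimmed statistic. By the Efron–Stein inequality, $\mathbb E|U_0-\mathbb Eg|\le\sqrt{r/N}$. If $I$ is $2\alpha$-large, then

$$U_0-U(I)=\sum_iU\big(I_1,\dots,I_{i-1},[N]\setminus I_i,[N],\dots,[N]\big).$$

The $i$-th term has absolute value at most $\Lambda_i^++\Lambda_i^-+2\alpha\lambda$, evaluated at the empirical measures. By Markov's inequality, the event

$$\mathcal G=\big\{|U(I)-\mathbb Eg|\le\delta\ \text{ for all }2\alpha\text{-large }I\big\},\qquad\delta=C_r(\sqrt\alpha\,\beta+N^{-1/2}),$$

has probability at least $1/2$.

Let $H$ be the Hamming distance from the array of $rN$ observations to $\mathcal G$. The two tails of the bounded differences inequality [22] give

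$$\mathbb P(H=0)\,\mathbb P(H\ge s)\le e^{-s^2/(rN)}.$$

So, with probability at least $1-2e^{-\alpha^2N/r}$, the array agrees with an element of $\mathcal G$ on some $\alpha$-large $I^*$. In that case $|U(I\cap I^*)-\mathbb Eg|\le\delta$ for every $\alpha$-large $I$. Choosing $I=I^*$ in the maximum gives $\widehat\theta\ge\mathbb Eg-\delta$. Choosing $I'=I^*$ in the minimum gives $\widehat\theta\le\mathbb Eg+\delta$. □

### Proof of Theorem 2

Call a procedure *local* if it computes the label of a new tuple $z_e$ as a fixed measurable function of the following data:

- finitely many marks of the sample and of $z_e$;
- the values of the coefficients on tuples of distinct members of the sample and $z_e$.

This function may depend on the sets $\mathcal E_\tau$ and the labels $a_{\tau,e}$, but not otherwise on the criterion or on the feature space. We write $\lesssim$ for an inequality up to a factor $C\eta^{-A}$, where $C$ and $A$ depend only on the format.

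We prove the following statement by strong induction on $j$, for all formats with overlap $j$.

> For all $\eta,\varepsilon\in(0,1)$, there is a local method that uses $\lesssim\varepsilon^{-2^{j+1}}$ observations and has expected excess risk at most $\eta\gamma+\varepsilon$.

Solving for $\varepsilon$ then gives (4). When the solution is at least one, (4) is trivial after enlarging $C$, since the excess risk is at most $2M$. After rescaling $\eta$ and $\varepsilon$, it is enough to obtain the error $C(\eta\gamma+\varepsilon)$.

Set $L=\lceil1/\eta\rceil$ and $s_l=\varepsilon^{-2^{j+1-l}}$. Thus $s_j=\varepsilon^{-2}$ and $s_{l-1}=s_l^2$.

**Step 1: sweeping an arbitrary rule.** Fix any rule $\Phi^\circ$, for the analysis only. Apply to it sweeps at the levels $k,j,j-1,\dots,1$, in this order and with fresh samples. If $j=0$, there is only the first sweep.

At level $k$, the subroutine averages each coefficient (5) over $\lceil\varepsilon^{-2}\rceil$ disjoint blocks of $r-k$ observations. It returns the label with the least estimated cost, and its expected excess risk is at most $C\varepsilon$.

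At a level $l\le j$, the link criteria have overlap $j-l<j$. We use the local method given by the induction hypothesis, which needs $\lesssim s_l$ observations. Locality makes its output measurable in $z$.

By Lemma 1, the final rule $\Phi^\dagger$ satisfies

$$\mathbb E\,W(\Phi^\dagger)\le W(\Phi^\circ)+C(\eta\gamma+\varepsilon).\tag{11}$$

**Step 2: the final rule has a short description.** Say that one of these rules is *$l$-coded* if there are symmetric functions $B_0,\dots,B_l$ with two properties.

- The function $B_i$ maps $i$ marked points to a string of $\lesssim s_l^{\,l+1-i}$ bits.
- The label of $z_e$ is computed by a local procedure that also receives the strings $B_{|f|}(z_f)$, for $f\subset e$ with $|f|\le l$.

The functions $B_i$ may depend on $\Phi^\circ$ and on the samples. The procedure must not depend on $\Phi^\circ$.

After the sweep at level $k$, the rule is $j$-coded. Indeed, each $k$-set $e$ is relabelled exactly once, at some step $t$. By the overlap condition, the subroutine uses only labels $\Phi_{t-1}(z_f,z')$ in which $f\subset e$, $|f|\le j$, and $z'$ lies within one block of $T_t$. Let $B_{|f|}(z_f)$ list all these labels, for all $t$. This takes $\lesssim\varepsilon^{-2}=s_j$ bits.

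Now let $1\le l\le j$, and suppose that the sweep at level $l$ starts from an $l$-coded rule. We show by induction on $t$ that, for any $k$-set $e$ of points outside the samples used so far:

> $\Phi_t(z_e)$ can be computed locally from the strings of the subsets of $e\cup T_1\cup\dots\cup T_t$, without using the strings of the $l$-subsets of $e$ of class at most $t$.

This holds for $t=0$. The induction step is immediate if $e$ has no $l$-subset of class $t$, or has several. Suppose that it has exactly one, $F$.

The subroutine is local, so it evaluates (5) only on points of $T_t\cup(e\setminus F)$. It therefore needs $\Phi_{t-1}$ only on $k$-sets $e'\subset e\cup T_t$ that do not contain $F$. Apply the induction hypothesis to each such $e'$. Any $l$-subset of $e$ whose string is used lies in $e'$, so its class is at least $t$. It differs from $F$, so its class exceeds $t$. This proves the claim.

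At $t=L$, no string of an $l$-subset of $e$ is used. Let $T=T_1\cup\dots\cup T_L$, so that $|T|\lesssim s_l$. For a set $f$ of $i\le l-1$ points, let $B'_i(z_f)$ list the old strings of all sets $f\cup f'$ with $f'\subset T$ and $|f\cup f'|\le l$. Its length is

$$\lesssim\sum_{i'=i}^l|T|^{i'-i}\,s_l^{\,l+1-i'}\lesssim s_l^{\,l+1-i}\le s_{l-1}^{\,l-i},$$

because $l+1-i\le2(l-i)$. The new rule is thus $(l-1)$-coded.

It follows that $\Phi^\dagger$ is $0$-coded. It is determined by the samples and by one string of $S\lesssim s_0$ bits.

Run the final procedure on every string of length $S$. List the points of a tuple in the order of their first marks, and return the label 1 if the string is malformed. This gives $2^S$ candidate rules, computed locally and without knowledge of $\Phi^\circ$. The list contains $\Phi^\dagger$, up to a null set, whatever $\Phi^\circ$ is. Taking the infimum over $\Phi^\circ$ in (11), we obtain

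$$\mathbb E\min_{\text{candidates }\Phi}W(\Phi)\le W^*+C(\eta\gamma+\varepsilon).\tag{12}$$

**Step 3: choosing a candidate.** We first remove the variables that belong to no labelled set. Let $R_\tau$ be the union of the members of $\mathcal E_\tau$, and put $\bar h_\tau=\mathbb E[h_\tau\mid X_{R_\tau}]$. Replacing $h_\tau$ by $\bar h_\tau$ changes neither the risk nor the strength.

Estimate $\bar h_\tau$ by the function $\widehat h_\tau$ obtained by averaging $h_\tau$ over $\lceil\varepsilon^{-2}\rceil$ fresh blocks of observations in the positions outside $R_\tau$. Then $\delta_\tau=\|\widehat h_\tau-\bar h_\tau\|_2$ has expectation at most $\varepsilon$. Using $\widehat h_\tau$ changes the $\tau$-th term of every risk by at most $\delta_\tau$, and the new term has strength at most $\gamma_\tau+\delta_\tau$.

Condition on all the observations used so far. For a candidate $\Phi$, put

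$$g=\widehat h_\tau\prod_{e\in\mathcal E_\tau}\mathbb I\{\Phi(Z_e)=a_{\tau,e}\}.$$

We check (6) with $\beta=\gamma_\tau+\delta_\tau+\varepsilon$. Each weight in a position of $R_\tau$ can be absorbed into a function of some $Z_e$. Each other weight factors out of the expectation.

If $i\in R_\tau$, choose $e_0\in\mathcal E_\tau$ containing $i$. Freeze the marks, condition on $X_{e_0}$ and apply the Cauchy–Schwarz inequality. Averaging over the marks gives the bound $\beta\|w_i\|_2$. If $i\notin R_\tau$, the same bound follows from (3) and $\mathbb Ew_i\le\|w_i\|_2$.

Apply Lemma 2 to every candidate and every $\tau$, using one common set of fresh samples, with

$$\alpha=\eta^2/4,\qquad N=\Big\lceil r\alpha^{-2}\big(S+\log(2M/\varepsilon)\big)+\varepsilon^{-2}\Big\rceil\lesssim s_0 .$$

By the union bound, with probability at least $1-\varepsilon$, the risks of all candidates are estimated to within $C(\eta\gamma+\varepsilon+\sum_\tau\delta_\tau)$. Return the first candidate with the least estimate. On the exceptional event, the excess risk is at most $2M$. Together with (12), this gives an expected excess risk of at most $C(\eta\gamma+\varepsilon)$.

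The selection evaluates only coefficients and candidates at sample points, so the whole method is local. It uses $\lesssim s_0=\varepsilon^{-2^{j+1}}$ observations. This completes the induction. □
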